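# A Multiscale Count Sketch Method That Accelerates Greedy Oblique-Projection Kaczmarz for Dense Overdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li and Zhang (Adv. Pure Math., 12, 260-270) lower the cost of the maximal weighted residual Kaczmarz method with oblique projection by running it on a count sketch. Their guarantee no longer reflects the greedy rate of the original system. We show that this loss can be avoided and that the rate can be accelerated. For a consistent $m\times n$ system, let $1-\sigma^2$ be the worst-case contraction of the squared error under the best projection onto two equations. Every method made of such projections needs at least $1/(4\sigma^2)$ steps to halve the error from the worst starting point. After a randomized set-up that succeeds with high probability, our method reduces the error by a factor $\varepsilon$ in $\tilde O((mn+n^{3/2}/\sigma)\log(2/\varepsilon))$ expected operations. With high probability, the same iteration minimizes a maximum of $m$ affine 1-Lipschitz functions over the unit ball, to additive error $\varepsilon$, in $\tilde O(mn+n\sqrt m/\varepsilon)$ operations. All counts are for dense matrices in exact arithmetic and omit polylogarithmic factors.

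**Keywords**

Count Sketch, Oblique Projection, Kaczmarz Method, Maximal Residual, Acceleration, Linear Inequalities

## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a consistent system, where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_i^{\mathrm T}$ and $m\ge n\ge2$. The randomized Kaczmarz method [1] spends $O(n)$ operations per step. Its rate is governed by $\|A\|_F/\sigma_{\min}(A)$, which is large when rows are badly scaled, unevenly distributed or nearly parallel.

The maximal weighted residual Kaczmarz (MWRK) method [2] [3] [4] [5] projects onto the farthest hyperplane. Its variant with oblique projection (MWRKO) [6] projects onto an intersection of two hyperplanes, as does the two-subspace method [7]. Let $P_{ij}$ be the orthogonal projector onto $\operatorname{span}\{a_i,a_j\}$, and put

$$\sigma_1=\min_e\max_i\|P_{ii}e\|,\qquad \sigma=\min_e\max_{i,j}\|P_{ij}e\|, \tag{1.2}$$

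where $e$ ranges over the unit vectors of the row space. Then $0<\sigma_1\le\sigma$. The best single row contracts the squared error by $1-\sigma_1^2$ or better, and the best pair by $1-\sigma^2$ or better. However, a scan for even the best single row costs $mn$ operations.

Sketching has been proposed as a remedy. Eldar and Needell [8] use a random projection to choose the row. Zhang and Li [9] apply MWRK to a count sketch of (1.1), and Zhang, Li and Zhang [10] do the same with MWRKO. The theorem in [10] requires order $n^2$ sketched rows, and its rate is again expressed through $\sigma_{\min}(A)$ and sums of squared row norms. This leaves a basic question: can one keep the greedy oblique rate of the original system without paying for $m$ rows at every step?

We answer it affirmatively, with a square-root acceleration. By Theorem 2.9, a constant-factor reduction of the error costs

$$\tilde O\big(mn+n^{3/2}/\sigma\big) \tag{1.3}$$

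expected operations after a randomized set-up. For comparison, $1/(4\sigma^2)$ dense oblique steps cost order $n/\sigma^2$ even when the pairs are supplied free.

The closest bounds that we know are the following, stated for dense matrices.

- Agarwal et al. [11] obtain (1.3) with $\|A\|_F/\sigma_{\min}(A)$ in place of $1/\sigma$. Our bound is at least as good as theirs applied to $PA$, for the best rank-preserving $P$ with at most two nonzeros per row. We do not need to know $P$.
- Jambulapati et al. [12] compete with the best diagonal scaling $D$ in time $\tilde O(mn\kappa_*^{3/2})$, where $\kappa_*$ is the infimum of the condition numbers of $A^{\mathrm T}D^2A$. Our bound is at most $\tilde O(mn+n^2\kappa_*^{1/2})$.
- A maximal residual can be minimized over the unit ball, to accuracy $\varepsilon$, in time $\tilde O(m/\varepsilon^2)$ [13], $\tilde O(mn+m\sqrt n/\varepsilon)$ [14], or $\tilde O(mn+m(n/\varepsilon)^{2/3}+n/\varepsilon^2)$ [15]. See also [16] for recent work on the related classification problem. These methods solve (1.1) by restarts, with $\varepsilon$ of order $\sigma_1$. For the general minimization problem, Theorem 2.10 gives $\tilde O(mn+n\sqrt m/\varepsilon)$. This divides the second term of [14] by $\sqrt{m/n}$ and removes the middle term of [15].

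These gains concern moderate conditioning and accuracy. Sketching followed by a direct solve costs $\tilde O(mn+n^\omega)$ for (1.1) [17], where $\omega$ is the exponent of the matrix multiplication used. Interior point methods solve linear programs in time $\tilde O(mn+n^{2.5})$ [18]. Those bounds are better when $1/\sigma$ or $1/\varepsilon$ is large enough.

The new idea is to penalize residuals accumulated over every dyadic time window. A single energy inequality then controls the row weights, the stochastic noise, and the total size of the count sketches needed to find all important rows. Several other ingredients are borrowed:

- weight doubling [19] and variance reduction [20];
- tracking a matrix-vector product by sketches on dyadic scales [15] [21];
- count sketches with bit tests [22] [23];
- the logarithmic method for insertions [24];
- spanners built from random partitions [25].

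Section 2 describes and analyzes the method. Section 3 works out three examples, and Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. The symbol $\sigma_{\min}$ denotes the smallest nonzero singular value. Real arithmetic, square roots, comparisons and uniform random numbers have unit cost. The notation $\tilde O$ hides fixed powers of the logarithms of $m$, $n$ and, where they occur, $K$, $1/\sigma$ and $1/\delta$. In bounds for minimization over the ball it also hides powers of $\log(1/\varepsilon)$.

## 2. The Multiscale Count Sketch Method

We first treat a system

$$\langle a_i,x\rangle\le b_i,\qquad \|a_i\|\le1,\qquad i=1,\dots,m, \tag{2.1}$$

that has a solution $\tilde x$ in the ball $\mathcal B=\{x:\|x-x^0\|\le R\}$. There are two versions of the method.

- **Case I** is the general case. We put $\psi(y)=y_+$.
- **Case E** assumes that every constraint holds with equality at $\tilde x$. We put $\psi(y)=y$. A system of equations has this form when each equation is listed with both signs.

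**Windows.** The method takes $K=2^{L-1}\ge2$ steps. A *window* is an integer interval $I=(s,s+2^\ell]\subseteq(0,K]$ with $2^\ell\mid s$. Write $s(I)=s$ and $\Delta_Iy=y(s+2^\ell)-y(s)$. There are fewer than $2K$ windows, and every integer subinterval of $(0,K]$ is a disjoint union of at most $2L$ of them.

For any row $u=(a_u,b_u)$, its accumulated residual is

$$z_u(t)=\sum_{j=1}^t(\langle a_u,x^j\rangle-b_u)=\langle a_u,X^t\rangle-tb_u,\qquad X^t=\sum_{j=1}^tx^j.$$

**The sketched system.** Row $i$ has a weight $w_i$, initially $1/m$, which can only be doubled. Let $w_i(t)$ be its value after the updates at time $t$. We keep a list of weighted rows. It starts with the $m$ rows, each of weight $1/m$. Each doubling appends the row concerned, with weight equal to the increment. While $\sum_iw_i\le2$, the list has at most $m_+=m\log_2(4m)$ entries.

From the list at time $t$ we form a collection of rows $u$ with masses $\mu_t(u)$.

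In Case I, each entry receives one third of its weight as its mass. Let $N$ be the least power of two with $N\ge m_+$.

In Case E, represent an entry of weight $v$ by $\sqrt v\,(a_i,b_i)$. A *block* is a set of list positions $(j2^r,(j+1)2^r]$. As soon as a block is complete, multiply it by a fresh $d$-row sketch from Lemma 2.1, with $\delta=1/(32m_+)$. Blocks of at most $d$ rows are left unchanged. The binary expansion of the list length splits the list into at most $1+\log_2m_+$ blocks. Each row $(c,\beta)$ of their sketches with $c\ne0$ gives a row $u=(c,\beta)/\|c\|$ of mass $\|c\|^2/3$. Let $N$ be the least power of two with $N\ge d(1+\log_2m_+)$.

Thus $\mu_t$ has at most $N$ rows, where $N=\tilde O(m)$ in Case I and $N=\tilde O(n)$ in Case E. Each row satisfies $\|a_u\|\le1$ and $\langle a_u,\tilde x\rangle\le b_u$, the latter with equality in Case E. Unless a sketch fails, for all $X\in\mathbb R^n$ and $\tau\in\mathbb R$,

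$$\frac16\sum_iw_i(t)\psi(\langle a_i,X\rangle-\tau b_i)^2\le\sum_u\mu_t(u)\psi(\langle a_u,X\rangle-\tau b_u)^2\le\frac12\sum_iw_i(t)\psi(\langle a_i,X\rangle-\tau b_i)^2. \tag{2.2}$$

In Case E this is Lemma 2.1 at the vector $X-\tau\tilde x$. If also $\sum_iw_i(t)\le2$, the total mass is at most 1. This is immediate in Case I, and in Case E it follows by taking traces in (2.2) with $\tau=0$.

**The step.** Set

$$\gamma=\frac1{48L^5N},\qquad\theta=140L^3\sqrt N\,R,\qquad\lambda(c)=\theta+c_-.$$

At time $t$, for $0\le\ell<L$, put

$$s_\ell=2^\ell\lfloor t/2^\ell\rfloor,\qquad p_\ell=\max\{s_\ell,N\lfloor t/N\rfloor\},\qquad y_{\ell u}(j)=z_u(j)-z_u(s_\ell),$$

$$g^t=\gamma\sum_\ell\sum_u\mu_{s_\ell}(u)\,\psi(y_{\ell u}(p_\ell))\,a_u.$$

The terms with $2^\ell\le N$ vanish, so $g^t$ changes only when $N$ divides $t$.

**Algorithm 1.** The multiscale count sketch method

1. Input the system (2.1), $x^0$, $R$ and $K$. Replace each $b_i$ by $\min\{b_i,\langle a_i,x^0\rangle+R\}$.
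2. Set $w_i=1/m$ and $c_i=\bar c_i=0$ for all $i$, and form $\mu_0$.
3. For $t=0,\dots,K-1$, do lines 4 to 8.
4. Draw $\ell$ uniformly from $\{0,\dots,L-1\}$. Draw $u$ with probability $\mu_{s_\ell}(u)$, taking the zero row with the remaining probability.
5. Let $x^{t+1}$ be the projection onto $\mathcal B$ of $x^t-\hat g^t$, where
$$\hat g^t=g^t+\gamma L\big[\psi\big(y_{\ell u}(t)+\langle a_u,x^t\rangle-b_u\big)-\psi\big(y_{\ell u}(p_\ell)\big)\big]a_u.$$
6. Find all $i$ such that $|\Delta_Iz_i|\ge\lambda(c_i)/(4L)$ for some window $I$ ending at $t+1$.
7. For each such $i$, set $c_i=z_i(t+1)$. If now $c_i\ge\bar c_i+\theta$, set $\bar c_i=c_i$ and double $w_i$.
8. Form $\mu_{t+1}$.
9. Output $\bar x=X^K/K$.

The run stops and returns $x^0$ if $\sum_iw_i$ exceeds 2 or a total mass exceeds 1.

Line 1 only tightens the constraints. It keeps $\tilde x$ feasible and has no effect in Case E. After it,

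$$|\langle a_i,x\rangle-b_i|\le2R\qquad(x\in\mathcal B). \tag{2.3}$$

We now give the lemmas needed for the analysis.

**Lemma 2.1.** ([26]) Let $0<\delta<1/2$, and let $G$ be a fixed matrix with $n$ columns. A suitably scaled stack $S$ of $O(\log(n/\delta))$ independent count sketches, with $d=O(n\log(n/\delta))$ rows in total, satisfies

$$\tfrac12\|Gx\|^2\le\|SGx\|^2\le\tfrac32\|Gx\|^2\quad\text{for all }x$$

with probability at least $1-\delta$.

The next lemma implements line 6. For $\zeta\in\mathbb R^m$, put $F(\zeta)=\sum_i\min\{1,\zeta_i^2\}$.

**Lemma 2.2.** Let $q=\lceil\log_2m\rceil$ and $k\ge1$. There is a random family of $O(qkm)$ signed sums of coordinates, with each coordinate in at most $q^2k$ sums, and a procedure with the following property. For every fixed $\zeta$, the procedure returns exactly $\{i:|\zeta_i|\ge1\}$ with probability at least $1-mq4^{-k}$. Its expected work is $O(q^3k^2(1+F(\zeta)))$, counting each sum or coordinate read as one operation.

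**Proof.** For every power of two $D$ with $8\le D<m$, take $k$ independent count sketches with $D$ buckets. Each assigns an independent uniform bucket and sign to every coordinate. Label the coordinates by $q$-bit strings. For each bucket, bit position and bit value, form the signed sum of the coordinates in that bucket having that bit. Call a bucket *quiet* if all its $2q$ sums have absolute value below $1/2$.

Try $D=8,16,\dots$ in turn. Accept $D$ if each of the $k$ copies has at most $D/8$ buckets that are not quiet. On acceptance, decode one label from each bucket by choosing, in each position, the bit whose sum is larger in absolute value. Read the decoded coordinates, and return those with $|\zeta_i|\ge1$. If $D\ge m$ is reached, read all coordinates instead.

Fix $i$ with $|\zeta_i|\ge1$, a value of $D$ and a copy. Condition on the buckets and signs of the other coordinates. If more than $D/4$ buckets are not quiet without $i$, then $D$ is rejected. Otherwise, with probability at least $3/4$, coordinate $i$ lands in a bucket that is quiet without it, and then it is decoded. Hence $D$ is accepted with $i$ missed with probability at most $4^{-k}$. A union bound over $i$ and $D$ proves the first claim.

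In one copy, the sums restricted to coordinates with $|\zeta_i|<1$ have expected total square $q\sum_{|\zeta_i|<1}\zeta_i^2$. Each other coordinate affects one bucket. So the expected number of buckets that are not quiet is at most $4qF(\zeta)$, and $D$ is rejected with probability at most $32qkF(\zeta)/D$. The next attempt costs $O(qkD)$. Summing over $D$ gives the work bound. ∎

The following lemma bounds the downward movements of a sequence by its upward movements.

**Lemma 2.3.** For any real sequence $y$ and any window $J$,

$$\sum_{I\subseteq J}(\Delta_Iy)^2\le2L^2\Big[(\Delta_Jy)_-^2+\sum_{I\subseteq J}(\Delta_Iy)_+^2\Big],$$

where the sums are over windows.

**Proof.** Let $U_\ell$ and $V_\ell$ be the Euclidean norms of the positive and negative parts of the increments over the windows of length $2^\ell$ in $J$. Checking the possible signs of $\alpha$ and $\beta$ gives

$$\sqrt{\alpha_-^2+\beta_-^2}\le(\alpha+\beta)_-+\sqrt{\alpha_+^2+\beta_+^2}.$$

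Apply this to the two halves of each window. The triangle inequality gives $V_\ell\le V_{\ell+1}+U_\ell$. Iterating and using Cauchy-Schwarz, we get $V_\ell^2\le L[(\Delta_Jy)_-^2+\sum_jU_j^2]$. Now sum $U_\ell^2+V_\ell^2$ over the at most $L$ levels. ∎

In the next two lemmas, line 6 is assumed to be performed exactly. Let $T$ be the first time $t$ at which $\sum_iw_i(t)>2$ or (2.2) fails, and let $T=K$ if there is none. This is a stopping time. For $t\le T$, let $\Delta_I^t$ denote the increment over $I$ of a sequence held constant from time $t$ on, and put

$$Q_t=\sum_{I:\,s(I)<t}\ \sum_u\mu_{s(I)}(u)\,\psi(\Delta_I^tz_u)^2.$$

**Lemma 2.4.** We have $\mathbb E\,Q_T\le96L^5NR^2$.

**Proof.** Fix $t<T$, condition on the past, and define

$$\Phi(x)=\gamma\sum_\ell\sum_u\mu_{s_\ell}(u)\,\psi\big(y_{\ell u}(t)+\langle a_u,x\rangle-b_u\big)^2.$$

Since $(\psi^2)'=2\psi$, this function is convex and its gradient is $2\gamma L$-Lipschitz. The vector $\hat g^t$ has mean $f=\frac12\nabla\Phi(x^t)$. Put $\xi=\hat g^t-f$, $e^t=x^t-\tilde x$ and $v=x^{t+1}-x^t$.

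In both cases $\psi(y+\langle a_u,\tilde x\rangle-b_u)^2\le\psi(y)^2$. Together with convexity and smoothness, this gives

$$\gamma(Q_{t+1}-Q_t)\le\Phi(x^{t+1})-\Phi(\tilde x)\le2\langle f,e^{t+1}\rangle+\gamma L\|v\|^2.$$

Since $\tilde x\in\mathcal B$, the projection in line 5 gives

$$\|e^{t+1}\|^2-\|e^t\|^2\le-2\langle\hat g^t,e^{t+1}\rangle-\|v\|^2.$$

Let $E_t=\|e^t\|^2+\gamma Q_t$. Add the two inequalities and use $-2\langle\xi,v\rangle\le2\|\xi\|^2+\frac12\|v\|^2$ to obtain

$$E_{t+1}-E_t\le-2\langle\xi,e^t\rangle+2\|\xi\|^2-(\tfrac12-\gamma L)\|v\|^2. \tag{2.4}$$

To bound the variance, put

$$W_t=\sum_\ell\sum_u\mu_{s_\ell}(u)\big[\psi(y_{\ell u}(t+1))-\psi(y_{\ell u}(p_\ell))\big]^2.$$

Because $\psi$ is 1-Lipschitz, every outcome of the step satisfies

$$\begin{aligned}\mathbb E_t\|\xi\|^2&\le\gamma^2L\sum_\ell\sum_u\mu_{s_\ell}(u)\big[\psi(y_{\ell u}(t)+\langle a_u,x^t\rangle-b_u)-\psi(y_{\ell u}(p_\ell))\big]^2\\&\le2\gamma^2L^2\|v\|^2+2\gamma^2LW_t.\end{aligned}$$

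Average this over the outcomes and insert it into (2.4). Since $\gamma L\le1/4$, the coefficient of $\mathbb E_t\|v\|^2$ is nonpositive. Therefore $\mathbb E_t(E_{t+1}-E_t)\le4\gamma^2L\,\mathbb E_tW_t$. Summing up to the bounded stopping time $T$ gives

$$\gamma\,\mathbb EQ_T\le R^2+4\gamma^2L\,\mathbb E\sum_{t<T}W_t. \tag{2.5}$$

It remains to bound the last sum by $Q_T$. The interval $(p_\ell,t+1]$ starts at a multiple of $\min\{2^\ell,N\}$ and has at most that length. So it is a union of at most $L$ windows $I$ inside $J=(s_\ell,s_\ell+2^\ell]$. A given pair $(I,J)$ arises for at most $N$ values of $t$, because $I$ determines $\lfloor t/N\rfloor$. Writing $y_{Ju}=z_u-z_u(s(J))$, Cauchy-Schwarz gives

$$\sum_{t<T}W_t\le LN\sum_{J:\,s(J)<T}\sum_u\mu_{s(J)}(u)\sum_{I\subseteq J}\big(\Delta_I^T\psi(y_{Ju})\big)^2.$$

The innermost sum is at most $2L^2\sum_{I\subseteq J}\psi(\Delta_I^Tz_u)^2$. This is trivial in Case E. In Case I it follows from Lemma 2.3, since $\psi(y_{Ju})$ starts at zero, is nonnegative, and has increments at most $(\Delta_I^Tz_u)_+$.

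Windows with $s(I)\ge T$ contribute nothing. For the others, (2.2) and the monotonicity of the weights give

$$\sum_u\mu_{s(J)}(u)\psi(\Delta_I^Tz_u)^2\le3\sum_u\mu_{s(I)}(u)\psi(\Delta_I^Tz_u)^2.$$

Each $I$ lies in at most $L$ windows $J$. Hence $\sum_{t<T}W_t\le6L^4NQ_T$. By the choice of $\gamma$, the last term in (2.5) is at most $\frac\gamma2\mathbb EQ_T$. The expectation is finite, so $\mathbb EQ_T\le2R^2/\gamma$. ∎

**Lemma 2.5.** Suppose that no sketch from Lemma 2.1 fails and that $Q_T\le\theta^2/(12L)$. Then the run is completed, and

$$\max_iz_i(K)\le2\theta\log_2(4m).$$

Moreover, let $\zeta_i^I=4L\,\Delta_Iz_i/\lambda(c_i)$, with $c_i$ as it is when $I$ is tested in line 6. Then $\sum_IF(\zeta^I)=O(mL^7)$.

**Proof.** In both cases $y_+^2\le\psi(y)^2$, so (2.2) gives

$$\sum_{I:\,s(I)<T}\sum_iw_i(s(I))\,(\Delta_I^Tz_i)_+^2\le6Q_T\le\frac{\theta^2}{2L}. \tag{2.6}$$

*The weights.* Suppose that $w_i$ is doubled at time $t\le T$. Let $t'$ be its previous doubling time, or 0 if there is none. Then $z_i(t)-z_i(t')\ge\theta$. Split $(t',t]$ into at most $2L$ windows. Each of them starts with weight $w_i(t')$, so the increment of the weight satisfies

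$$w_i(t')\le\frac{2L}{\theta^2}\sum_Iw_i(s(I))(\Delta_Iz_i)_+^2,$$

with the sum over these windows. Different doublings of one row use different windows. By (2.6), all increments together are at most 1. Hence $\sum_iw_i(T)\le2$, so $T=K$ and each weight is doubled at most $\log_2(2m)$ times.

*The residuals.* After the updates at time $t$,

$$|z_i(t)-c_i|\le\lambda(c_i)/2. \tag{2.7}$$

Indeed, the time since $c_i$ was last set is a union of at most $2L$ windows, none of which selected $i$ in line 6. It follows that

$$z_i(t)\le(c_i)_++\theta/2\le\bar c_i+3\theta/2.$$

By (2.3), one more step adds at most $2R\le\theta/2$. So each doubling raises $\bar c_i$ by at most $2\theta$, which proves the bound on $z_i(K)$.

*The sketch sizes.* Put $h(z)=\int_0^zdy/\lambda(y)$ and $h_i(t)=h(z_i(t))$. Then $\lambda(z)=\theta\exp(h(z)_-)$. For a window $I$ ending at $t$, let

$$\eta=|\Delta_Ih_i|+|h_i(t)-h_i(t-1)|.$$

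Suppose that $\eta<1$. Every $z$ between $z_i(s(I))$ and $z_i(t)$ then has $|h(z)-h_i(t-1)|<1$. Using (2.7) at time $t-1$, we get

$$\lambda(z)\le3\lambda(z_i(t-1))\le5\lambda(c_i).$$

Hence $|\Delta_Iz_i|\le5\lambda(c_i)\eta$, and so $\min\{1,|\zeta_i^I|\}\le20L\eta$. The last inequality is trivial when $\eta\ge1$. At most $L$ windows end at any time, so

$$\sum_IF(\zeta^I)=O(L^3)\sum_i\sum_I(\Delta_Ih_i)^2.$$

Apply Lemma 2.3 to each $h_i$ with $J=(0,K]$. By (2.3), $h_i(K)_-\le\ln(1+2RK/\theta)\le L$. Also $(\Delta_Ih_i)_+\le(\Delta_Iz_i)_+/\theta$ and $w_i\ge1/m$, so (2.6) gives $\sum_i\sum_I(\Delta_Ih_i)_+^2\le m$. The double sum is therefore $O(mL^4)$. ∎

We return to (1.1). The next lemma replaces all pairs of equations by a nearly linear number of single equations. Let $\nu$ be the least nonzero distance between the vectors $\pm a_i/\|a_i\|$.

**Lemma 2.6.** Let $0<\delta<1/2$. With probability at least $1-\delta$, one can construct in $\tilde O(mn+m\log(4/\nu))$ operations a system equivalent to (1.1), with $O(m\log(m/\delta))$ unit rows, whose maximal absolute residual $\rho$ satisfies

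$$\frac\sigma\Gamma\|x-\tilde x\|\le\rho(x)\le\|x-\tilde x\|,\qquad\Gamma=O(\log(m/\delta)).$$

Here $x$ is arbitrary, and $\tilde x$ is the solution nearest to $x$.

**Proof.** Let $\mathcal P$ be the set of vectors $\pm a_i/\|a_i\|$, with duplicates removed by sorting. By the Johnson-Lindenstrauss lemma [27], a random linear map into dimension $k=O(\log(m/\delta))$ multiplies all distances in $\mathcal P$ by factors in $[1,2]$, with probability at least $1-\delta/2$.

Place on the image a uniformly shifted grid of side $8\sqrt k$. Halve its side repeatedly until all points are separated, which takes $O(\log(4k/\nu))$ levels. Represent each nonempty cell by its point of least index. Join this point to the representative of the parent cell when the two differ. Each point is joined upward at most once, so there are at most $2m$ edges.

Take two points whose images are at distance $r$, where $0<r\le4$. Some level has side $s\in[2\sqrt k\,r,4\sqrt k\,r)$. That grid separates the two images with probability at most $\sqrt k\,r/s\le1/2$. If it does not, each point is joined to the representative of the common cell by a path of length at most $2\sqrt k\,s$. The two points $p,p'$ are then joined by a path of length at most $32k\|p-p'\|$. After $O(\log(m/\delta))$ independent shifts, this holds for all pairs with probability at least $1-\delta/2$.

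The new system has the rows in $\mathcal P$ and the normalized difference of the endpoints of every edge. Right-hand sides are formed by the same linear combinations. The cost and the upper bound on $\rho$ follow.

For the lower bound, put $e=x-\tilde x$. Given $i$ and $j$, choose $p,p'\in\mathcal P$ parallel to $a_i,a_j$ with $\langle p,p'\rangle\ge0$. The vectors $p+p'$ and $p-p'$ are orthogonal, and $\|p+p'\|\ge\sqrt2$. We have $|\langle p+p',e\rangle|\le2\rho(x)$. Summing along the path gives $|\langle p-p',e\rangle|\le32k\|p-p'\|\rho(x)$. Thus $\|P_{ij}e\|\le(32k+2)\rho(x)$, and (1.2) finishes the proof. ∎

**Lemma 2.7.** The constant $\sigma$ has the following properties.

(a) Consider any method whose steps are orthogonal projections onto the solution set of one or two equations of (1.1), such as MWRK or MWRKO. From some starting point, it needs at least $1/(4\sigma^2)$ steps to halve the error.

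(b) If $P$ has at most two nonzeros per row and $\operatorname{rank}PA=\operatorname{rank}A$, then $\sigma\ge\sigma_{\min}(PA)/\|PA\|_F$. For diagonal $P$, the same bound holds for $\sigma_1$.

(c) If $A$ has full column rank, then $\sigma^2=O((\log m)/n)$.

**Proof.** (a) Let the initial error $e^0$ attain the minimum defining $\sigma$. Each step $v^j$ lies in the span of two rows, so $|\langle e^0,v^j\rangle|\le\sigma\|v^j\|$. By Pythagoras, $\sum_j\|v^j\|^2\le1$. Hence $\|e^k\|\ge\langle e^0,e^k\rangle\ge1-\sigma\sqrt k$.

(b) For a unit vector $e$ in the row space,

$$\sigma_{\min}(PA)^2\le\|PAe\|^2\le\|PA\|_F^2\max_{i,j}\|P_{ij}e\|^2.$$

For diagonal $P$, only $i=j$ is needed.

(c) Let $g$ be a standard Gaussian vector. Then $\sigma^2n\le\mathbb E\max_{i,j}\|P_{ij}g\|^2=O(\log m)$, since each term is chi-squared with at most two degrees of freedom. ∎

We can now prove the convergence and cost of Algorithm 1.

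**Theorem 2.8.** Algorithm 1 can be implemented to stop within $\tilde O(mn+nK)$ operations on every input. If (2.1) has a solution in $\mathcal B$, with all constraints tight in Case E, then with probability at least $3/4$ it returns $\bar x\in\mathcal B$ with

$$\max_i\,(\langle a_i,\bar x\rangle-b_i)\le280L^3\log_2(4m)\,\frac{\sqrt N\,R}{K}. \tag{2.8}$$

Here $N=\tilde O(m)$ in Case I and $N=\tilde O(n)$ in Case E.

**Proof.** First consider the ideal run, in which line 6 is exact. There are at most $2m_+$ blocks, and each is fixed before its sketch is drawn. So some sketch fails with probability at most $1/16$. By Lemma 2.4 and Markov's inequality,

$$\Pr\Big(Q_T>\frac{\theta^2}{12L}\Big)\le\frac{12\cdot96}{140^2}<\frac1{16}.$$

Outside these two events, Lemma 2.5 applies. It gives (2.8), because $\langle a_i,\bar x\rangle-b_i=z_i(K)/K$.

Each list entry belongs to $O(\log m_+)$ blocks. Building and storing all blocks, with cumulative masses for sampling, costs $\tilde O(mn)$. An earlier $\mu_s$ is then specified by the list length at time $s$. We also store $X^t$, $X^{s_\ell}$ and $X^{p_\ell}$. The vector $g^t$ is initially zero and is recomputed at most $K/N$ times, at cost $O(LNn)$ each. The rest of lines 4 and 5 costs $\tilde O(n)$ per step.

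For line 6, draw one family of sums from Lemma 2.2, independently of everything else. Choose $k=O(\log(mK))$ so that $2Kmq4^{-k}\le1/16$. Store these signed sums of the vectors

$$\frac{4L}{\lambda(c_i)}(a_i,b_i)\in\mathbb R^{n+1}.$$

Initialization costs $\tilde O(mn)$, and a change of one $c_i$ costs $\tilde O(n)$. Any sum or coordinate of $\zeta^I$ is an inner product with $(\Delta_IX,-|I|)$ and costs $O(n)$.

The vectors $\zeta^I$ of the ideal run are independent of this family. So, with probability at least $15/16$, the procedure answers all of them exactly. By induction on $t$, the implemented run then equals the ideal run. Thus reusing the family causes no problem of adaptivity.

Condition on an ideal run to which Lemma 2.5 applies. The number of changes to the $c_i$ is at most $\sum_IF(\zeta^I)$. The expected cost of lines 6 and 7 on this run is therefore

$$\tilde O(n)\sum_I\big(1+F(\zeta^I)\big)=\tilde O(nK+mn).$$

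Stop and return $x^0$ if these lines use more than 16 times this bound. This adds failure probability at most $1/16$ and enforces the operation limit on every input. The four failure probabilities sum to at most $1/4$. ∎

**Theorem 2.9.** Let (1.1) be consistent, let $\tilde x$ be the solution nearest to $x^0$, and let $0<\delta<1/2$. With probability at least $1-\delta$, a set-up of $\tilde O(mn+m\log(4/\nu))$ operations yields a randomized iteration with the following property. For every $0<\varepsilon<1$, it reaches and thereafter keeps

$$\|x-\tilde x\|\le\varepsilon\|x^0-\tilde x\|$$

within an expected number of operations

$$\tilde O\Big(\Big(mn+\frac{n^{3/2}}\sigma\Big)\log\frac2\varepsilon\Big).$$

The iteration does not use the value of $\sigma$.

**Proof.** Construct the system of Lemma 2.6, and list each equation with both signs. Given a point $x$ with $\rho(x)>0$, run Algorithm 1 in Case E from $x$, for $K=2,4,8,\dots$. In each run, choose $R$ so that the right side of (2.8) equals $\rho(x)/2$. Evaluate $\rho(\bar x)$ directly, and accept the first output with $\rho(\bar x)\le\rho(x)/2$. Then repeat from the accepted point.

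All moves lie in the row space, so the nearest solution remains $\tilde x$. By Lemma 2.6, $\|x-\tilde x\|\le\Gamma\rho(x)/\sigma$. Hence $R\ge\|x-\tilde x\|$ for all $K\ge K_0$, where $K_0=\tilde O(\sqrt n/\sigma)$ is a power of two.

The runs with $K\le K_0$ cost $\tilde O(mn+nK_0)$ together. By Theorem 2.8, the run with $K=2^jK_0$ is reached with probability at most $4^{-j}$. Its cost is at most $2^j(j+1)^{O(1)}\tilde O(mn+nK_0)$. So one halving of $\rho$ has expected cost $\tilde O(mn+n^{3/2}/\sigma)$.

After $r$ halvings, Lemma 2.6 gives $\|x-\tilde x\|\le(\Gamma/\sigma)2^{-r}\|x^0-\tilde x\|$. It suffices to take $r=\lceil\log_2(\Gamma/(\sigma\varepsilon))\rceil$. ∎

**Theorem 2.10.** Let $f(x)=\max_i(\langle a_i,x\rangle-b_i)$, where $\|a_i\|\le1$ and $b$ is arbitrary. Let $0<\varepsilon,\delta<1/2$. In

$$\tilde O\big(mn+n\sqrt m/\varepsilon\big)$$

operations, one can find a point $x$ with $\|x\|\le1$ such that $f(x)\le\min_{\|y\|\le1}f(y)+\varepsilon$ with probability at least $1-\delta$.

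**Proof.** The minimum $f_*$ lies in $[f(0)-1,f(0)]$. We bisect this interval. To test a level $\tau$, run Case I with right-hand sides $b_i+\tau$, $x^0=0$ and $R=1$. Choose $K=\tilde O(\sqrt m/\varepsilon)$ so that (2.8) is at most $\varepsilon/2$, and repeat the run $O(\log(1/(\varepsilon\delta)))$ times.

If some output has $f(\bar x)\le\tau+\varepsilon/2$, keep it and make $\tau$ the upper endpoint. Otherwise make $\tau$ the lower endpoint. The point kept initially is 0. Stop when the interval has length at most $\varepsilon/2$.

By Theorem 2.8, with probability at least $1-\delta$ no tested level $\tau\ge f_*$ is rejected. The lower endpoint then stays at most $f_*$, so the last point kept has value at most $f_*+\varepsilon$. ∎

**Remark 2.11.** Suppose that $A$ has full column rank, and put $\chi=1/(\sigma\sqrt n)$. By Lemma 2.7(c), $\chi=\Omega(1/\sqrt{\log m})$. By Lemma 2.7(a), halving the error with dense oblique steps on (1.1) costs $\Omega(n^2\chi^2)$ in the worst case, before any cost of selecting rows. Theorem 2.9 gives $\tilde O(mn+n^2\chi)$ with selection included.

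## 3. Examples and Results

The following examples evaluate the bounds analytically. No numerical experiments are reported.

**Example One.** The correlated test matrices of [10] have independent entries uniform in $[c,1]$, with $0\le c<1$. Averaging $\|Ae\|^2$ over an orthonormal basis of the vectors with zero sum gives $\sigma_{\min}(A)^2\le(1-c)^2mn/(n-1)$. Hence

$$\|A\|_F^2/\sigma_{\min}(A)^2\ge(n-1)c^2/(1-c)^2,$$

which is unbounded as $c\to1$.

Now let $P$ subtract the rows in disjoint pairs. The entries of $PA/(1-c)$ are independent, centered and bounded, and their law does not depend on $c$. For $m\ge Cn$, with $C$ an absolute constant, this matrix has condition number at most 2 with probability at least $1-2e^{-n}$ ([28], Theorem 4.6.1). Lemma 2.7(b) gives $\sigma\ge1/(2\sqrt n)$. After the set-up, the expected cost is $\tilde O(mn\log(2/\varepsilon))$, uniformly in $c$.

**Example Two.** Let $n$ be even and $q_1,\dots,q_n$ an orthonormal basis. Let the rows of $A$ be the sums $q_1+\dots+q_i$, $1\le i\le n$, arbitrarily repeated, rescaled and shuffled. The unit vector $\sqrt{2/n}\sum_{i>n/2}(-1)^iq_i$ shows that $\sigma_1\le2/n$. By Lemma 2.7(b), no row scaling brings $\|A\|_F/\sigma_{\min}(A)$ below $n/2$.

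However, each $q_i$ is a combination of at most two rows, so $\sigma\ge1/\sqrt n$. The expected cost is again $\tilde O(mn\log(2/\varepsilon))$, without knowledge of the basis or the order.

**Example Three.** Table 1 lists upper bounds for halving the error in a dense system of full column rank. By Lemma 2.7, the last bound is never larger than any of the others, up to logarithmic factors.

**Table 1.** Operation counts, omitting logarithmic factors.

| Method | Bound | Value for $m=n^{5/4}$, $\sigma_1=n^{-3/4}$ |
|---|---|---|
| MWRK with full scans [5] | $mn/\sigma_1^2$ | $n^{15/4}$ |
| Leverage score sampling [11] | $mn+n^{3/2}\lVert A\rVert_F/\sigma_{\min}(A)$ | depends on row scaling |
| Optimal row scaling [12] | $mn\kappa_*^{3/2}$ | at least $n^3$ |
| Sublinear method [13] | $m/\sigma_1^2$ | $n^{11/4}$ |
| Variance reduction [14] | $mn+m\sqrt n/\sigma_1$ | $n^{5/2}$ |
| Ball acceleration [15] | $mn+m(n/\sigma_1)^{2/3}+n/\sigma_1^2$ | $n^{5/2}$ |
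| Theorem 2.9 | $mn+n^{3/2}/\sigma$ | $n^{9/4}$ |

For these parameters, our cost is nearly the size of the input, and it is below the roughly $n^{2.37}$ cost of a direct solve with the usual fast matrix multiplication bounds. Likewise, Theorem 2.10 runs in nearly linear time for every $\varepsilon\ge m^{-1/2}$. The bounds of [13] [14] [15] give this only for $\varepsilon$ down to about $n^{-1/2}$.

## 4. Conclusion

Count sketches can remove the repeated residual scans of greedy Kaczmarz methods without giving up the greedy rate. For dense consistent systems, the resulting method improves on the best two-row rate by a square root in the parameter $\chi^2$ of Remark 2.11. It also applies to inequalities.

The logarithmic factors are large, the storage is $\tilde O(mn)$, and rounding errors have not been analyzed, so we make no claim of practical speed. Two questions remain open: whether $mn$ can be replaced by the number of nonzeros of $A$, and whether $\sqrt m$ can be replaced by $\sqrt n$ in Theorem 2.10.

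## References

[1] Strohmer, T. and Vershynin, R. (2009) A Randomized Kaczmarz Algorithm with Exponential Convergence. *Journal of Fourier Analysis and Applications*, **15**, 262-278.

[2] Motzkin, T.S. and Schoenberg, I.J. (1954) The Relaxation Method for Linear Inequalities. *Canadian Journal of Mathematics*, **6**, 393-404.

[3] McCormick, S.F. (1977) The Methods of Kaczmarz and Row Orthogonalization for Solving Linear Equations and Least Squares Problems in Hilbert Space. *Indiana University Mathematics Journal*, **26**, 1137-1150.

[4] Du, K. and Gao, H. (2019) A New Theoretical Estimate for the Convergence Rate of the Maximal Weighted Residual Kaczmarz Algorithm. *Numerical Mathematics: Theory, Methods and Applications*, **12**, 627-639.

[5] Nutini, J., Sepehry, B., Laradji, I., Schmidt, M., Koepke, H. and Virani, A. (2016) Convergence Rates for Greedy Kaczmarz Algorithms, and Faster Randomized Kaczmarz Rules Using the Orthogonality Graph. arXiv:1612.07838.

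[6] Wang, F., Li, W., Bao, W. and Liu, L. (2021) Greedy Randomized and Maximal Weighted Residual Kaczmarz Methods with Oblique Projection. arXiv:2106.13606.

[7] Needell, D. and Ward, R. (2013) Two-Subspace Projection Method for Coherent Overdetermined Systems. *Journal of Fourier Analysis and Applications*, **19**, 256-269.

[8] Eldar, Y. and Needell, D. (2011) Acceleration of Randomized Kaczmarz Method via the Johnson-Lindenstrauss Lemma. *Numerical Algorithms*, **58**, 163-177.

[9] Zhang, Y.J. and Li, H.Y. (2021) A Count Sketch Maximal Weighted Residual Kaczmarz Method for Solving Highly Overdetermined Linear Systems. *Applied Mathematics and Computation*, **410**, 126486.

[10] Zhang, P., Li, L.Y. and Zhang, P.P. (2022) A Count Sketch Maximal Weighted Residual Kaczmarz Method with Oblique Projection for Highly Overdetermined Linear Systems. *Advances in Pure Mathematics*, **12**, 260-270.

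[11] Agarwal, N., Kakade, S., Kidambi, R., Lee, Y.T., Netrapalli, P. and Sidford, A. (2020) Leverage Score Sampling for Faster Accelerated Regression and ERM. *Algorithmic Learning Theory*.

[12] Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A. and Tian, K. (2023) Structured Semidefinite Programming for Recovering Structured Preconditioners. *Advances in Neural Information Processing Systems*, **36**.

[13] Clarkson, K.L., Hazan, E. and Woodruff, D.P. (2012) Sublinear Optimization for Machine Learning. *Journal of the ACM*, **59**, Article 23.

[14] Carmon, Y., Jin, Y., Sidford, A. and Tian, K. (2019) Variance Reduction for Matrix Games. *Advances in Neural Information Processing Systems*, **32**.

[15] Carmon, Y., Jambulapati, A., Jin, Y. and Sidford, A. (2024) A Whole New Ball Game: A Primal Accelerated Method for Matrix Games and Minimizing the Maximum of Smooth Functions. *ACM-SIAM Symposium on Discrete Algorithms*.

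[16] Karmarkar, I., O'Carroll, L. and Sidford, A. (2026) Fast, Parallel, Query-Efficient Binary Classification. arXiv:2607.04062.

[17] Clarkson, K.L. and Woodruff, D.P. (2017) Low-Rank Approximation and Regression in Input Sparsity Time. *Journal of the ACM*, **63**, Article 54.

[18] van den Brand, J., Lee, Y.T., Liu, Y.P., Saranurak, T., Sidford, A., Song, Z. and Wang, D. (2021) Minimum Cost Flows, MDPs, and $\ell_1$-Regression in Nearly Linear Time for Dense Instances. *ACM Symposium on Theory of Computing*.

[19] Clarkson, K.L. (1995) Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM*, **42**, 488-499.

[20] Johnson, R. and Zhang, T. (2013) Accelerating Stochastic Gradient Descent Using Predictive Variance Reduction. *Advances in Neural Information Processing Systems*, **26**.

[21] van den Brand, J., Lee, Y.T., Sidford, A. and Song, Z. (2020) Solving Tall Dense Linear Programs in Nearly Linear Time. *ACM Symposium on Theory of Computing*.

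[22] Charikar, M., Chen, K. and Farach-Colton, M. (2002) Finding Frequent Items in Data Streams. *International Colloquium on Automata, Languages and Programming*, 693-703.

[23] Cormode, G. and Muthukrishnan, S. (2005) What's Hot and What's Not: Tracking Most Frequent Items Dynamically. *ACM Transactions on Database Systems*, **30**, 249-278.

[24] Bentley, J.L. and Saxe, J.B. (1980) Decomposable Searching Problems I: Static-to-Dynamic Transformation. *Journal of Algorithms*, **1**, 301-358.

[25] Har-Peled, S., Indyk, P. and Sidiropoulos, A. (2013) Euclidean Spanners in High Dimensions. *ACM-SIAM Symposium on Discrete Algorithms*.

[26] Cohen, M.B. (2016) Nearly Tight Oblivious Subspace Embeddings by Trace Inequalities. *ACM-SIAM Symposium on Discrete Algorithms*, 278-287.

[27] Achlioptas, D. (2003) Database-Friendly Random Projections: Johnson-Lindenstrauss with Binary Coins. *Journal of Computer and System Sciences*, **66**, 671-687.

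[28] Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press, Cambridge.
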